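# Causal Imitability of Near-Optimal Experts Under Context-Specific Independence Relations

Claude

*Autonomous unpublished manuscript*

## Abstract

Imitation learning is motivated by experts who are close to optimal, but the graphical criteria for causal imitability guard against all experts. In an ordinary causal diagram this makes no difference. We show that it does once context-specific independence (CSI) relations are known. For any number of actions, and for context variables that have no parents outside the context, we determine the exact minimax imitation gap as a function of the expert's regret. The optimal imitator solves a maximum flow problem and then clones, in each context, behavior that may have been demonstrated in another. In the worst case, even a learner who knows the entire model does no better. The formula yields a necessary and sufficient criterion for imitating near-optimal experts. The criterion is strictly weaker than the known necessary condition for arbitrary experts, and deciding it is PSPACE-complete. Under an overlap condition, it remains necessary and sufficient when the context variables are confounded.

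## 1 Introduction

Imitation learning replaces the design of a reward function by demonstrations. Its two main approaches, behavioral cloning [16] and inverse reinforcement learning [13], rest on the premise that the demonstrator performs the task nearly as well as possible. Both can fail when the causal structure of the task is ignored [5], in particular when the expert reacts to variables that the imitator cannot see.

Zhang, Kumor and Bareinboim [24] proved that a latent reward can be imitated in every model of a causal diagram exactly when a $\pi$-backdoor admissible set exists. This criterion was extended to several actions in [12] and recently scaled to control tasks in [20]. Jamshidi, Akbari and Kiyavash [9] added *context-specific independence* (CSI) relations [3, 14], which state that an edge is inactive for certain values of some context variables. They showed that imitability requires a $\pi$-backdoor set in every context. They also showed that this suffices when the context variables have no outside parents, and that the decision problem is NP-hard.

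None of these criteria uses the premise that the expert is good. To see what is lost, consider the pricing example of [9]. A price $X$ affects sales $S$, which affect a latent profit $Y$. Latent demand $U$ affects both $X$ and $S$. In a recession ($C=0$) the company ignores demand, and $X$ is the only child of $C$. The context $C=1$ is confounded, so the instance is not imitable.

Now suppose that the company is nearly optimal. It could have used $U$ during recessions and did not, so $U$ is nearly worthless there. Demand, sales and profit follow the same mechanisms in both contexts, so $U$ is nearly worthless when $C=1$ as well. The imitator should therefore use recession prices *all the time*. Ordinary cloning does not find this policy. Let $U$ be uniform on $k$ values, let the profit be $1$ if $X\in\{U,\ast\}$ and $0$ otherwise, and let the expert play $\ast$ in recessions and $U$ at other times. This expert is optimal, yet cloning $P(X\mid C)$ loses $(1-1/k)P(C=1)$.

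This is an argument by revealed preference [1]. We ask what all such arguments can achieve together, and whether anything else is possible.

The closest use of optimality that we know of is by Tennenholtz et al. [21]. They consider contextual Markov decision processes with unrecorded contexts, and show that matching an optimal expert's occupancy measure remains optimal under a shift of the contexts if the reward does not depend on them. Ruan et al. [17], following [19], minimize a worst-case imitation gap using knowledge of the reward class. Poh and Horvitz [15] derive inequalities between values of information from d-separation, in the spirit of Blackwell [2]. CSIs are also known to help in identifying causal effects [4, 18, 23], which [9] exploits in a sound data-dependent algorithm. None of these works characterizes when near-optimality makes imitation possible.

We fix notation in Section 2. In Section 3, we define a graphical relation that says when the behavior seen in one context can be reproduced in another, and we show that it is the only source of guarantees (Theorem 3.6). This gives our main result, the exact minimax gap together with an algorithm that attains it (Theorem 3.7). We then derive the criterion (Corollary 3.8) and its complexity (Theorem 3.9). Section 4 treats confounded contexts, and Section 5 evaluates the formula on examples. Proofs are given in Appendix A.

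## 2 Preliminaries

Capital letters denote variables, small letters their values, and boldface letters sets. Every domain $\mathcal D_V$ is finite. We work with a directed acyclic graph (DAG) on $\mathbf V$ and a fixed topological order $\prec$, which represents time. We write $\mathbf{Pa}$ for parents, and every vertex is its own ancestor. Latent confounders are drawn as vertices. A *model* is a family of kernels $P(v\mid\mathbf{pa}(V))$, or equivalently a structural causal model with independent noises.

The actions are $\mathbf X=\{X_1\prec\dots\prec X_H\}$, and their kernels constitute the *expert*. The reward $Y\in[0,1]$ is latent and comes last.

A *label* on an edge $W\to V$ is an assignment to some other parents of $V$. A model is *compatible* with the labeled DAG (LDAG) $\mathcal G^{\mathcal L}$ if the kernel of $V$ does not depend on $W$ whenever such a label is satisfied. Let $\mathbf C$ be a set that contains every variable occurring in a label. Its values are the *contexts*. Throughout, $\mathbf C$ precedes $X_1$ and is seen by the imitator. The domains of $\mathbf C$ are fixed, and all other domains are unrestricted.

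Until Section 4 we assume $\mathbf{Pa}(\mathbf C)\subseteq\mathbf C$, as in the characterization of [9]. Conditioning on a context is then the same as intervening on it. We fix the law $p$ of $\mathbf C$, which must arise from some compatible model, and write $\mathcal D$ for its support.

For $V\notin\mathbf C$, write $c\sim_V d$ if $d$ can be reached from $c$ within $\mathcal D_{\mathbf C}$ by steps of the following kind: change one coordinate $C_i$ that either is not a parent of $V$, or whose edge into $V$ has a currently satisfied label. Let $\mathcal G_c$ be the DAG on $\mathbf V\setminus\mathbf C$ in which $W\to V$ is deleted if some $d\sim_V c$ satisfies one of its labels. When all implied labels are listed, this is the context-induced subgraph of [9]. The definitions give the following description of compatibility.

> **(F)** Choosing compatible kernels outside $\mathbf C$ amounts to choosing freely, for each $V\notin\mathbf C$ and each class $[c]$ of $\sim_V$, one kernel of $V$ given its parents in $\mathcal G_c$.

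A *sensor set* is a subset $\mathbf S$ of $\mathbf V\setminus(\mathbf C\cup\mathbf X\cup\{Y\})$. A policy in $\Pi(\mathbf S)$ chooses $X_t$ from the context and from the sensors and actions that precede $X_t$. It may use private randomness and memory. Such a policy is a mixture of deterministic ones, and it can also be written as a sequence of stochastic decision rules [11]. We put

$$\mathrm{val}_{\mathbf S}=\max_{\pi\in\Pi(\mathbf S)}\mathbb E[Y\mid do(\pi)],\qquad \mathrm{val}_{\mathbf S}(c)=\max_{\pi\in\Pi(\mathbf S)}\mathbb E[Y\mid do(\pi),c].$$

The imitator has a sensor set $\mathbf Z$. A *learner* maps the law of the demonstrations $P(\mathbf O)$, where $\mathbf O\supseteq\mathbf C\cup\mathbf Z\cup\mathbf X$, to a policy in $\Pi(\mathbf Z)$. A maximum over the empty set is $0$.

## 3 Imitability

We begin with a DAG $\mathcal G$ without contexts and a sensor set $\mathbf S$. Call the vertices of $\mathbf S\cup\mathbf X\cup\{Y\}$ *visible* and the others *hidden*. The *projection* of $\mathcal G$ is a graph on the visible vertices. It has $W\to V$ if $\mathcal G$ has a directed path from $W$ to $V$ whose interior is hidden. It has $W\leftrightarrow V$ if some hidden vertex has such paths to both.

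For a visible set $\mathbf K$ and $V\in\mathbf K$, let $\mathbf A(\mathbf K,V)$ be the set of visible ancestors of $\{W\in\mathbf K:W\preceq V\}$. Let $\mathbf{Dis}(\mathbf K,V)$ be the set of vertices joined to $V$ by bidirected paths inside $\mathbf A(\mathbf K,V)$, including $V$ itself.

**Definition 3.1 (Admissible set, clone).** A visible set $\mathbf K\ni Y$ is *admissible* for $\langle\mathcal G,\mathbf S\rangle$ if the following holds for every non-action $V\in\mathbf K$: the set $\mathbf{Dis}(\mathbf K,V)$ contains no action, and $\mathbf K$ contains this set and its parents in the projection.

The *clone* on $\mathbf K$ draws each action $X_t\in\mathbf K$ from the expert's conditional law of $X_t$ given the earlier members of $\mathbf K$. It plays a fixed default at the other actions, and whenever the conditioning event has probability zero.

An admissible set can be found in polynomial time if one exists (Appendix B).

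**Lemma 3.2.**

**(a)** *If $\mathbf K$ is admissible, then in every model the clone on $\mathbf K$ gives $Y$ the same law as the expert does.*

**(b)** *If no admissible set exists, then for every $\varepsilon>0$ there is a model with $Y\in\{0,1\}$ in which $\mathbb E[Y]\ge1-\varepsilon$ and $\mathrm{val}_{\mathbf S}\le\varepsilon$.*

The existence of an admissible set is thus a restatement of the (sequential) $\pi$-backdoor criterion of [12, 24]. We include a proof because we need the strong form of failure in (b). The lemma also shows that admissible sets continue to exist when sensors are added.

### 3.1 Imitability of near-optimal experts with CSIs

To say that the expert is good, we compare it with the policies that use a *benchmark* sensor set $\mathbf B$. This set may contain latent variables. We require it to contain $\mathbf{Pa}(\mathbf X)\setminus(\mathbf C\cup\mathbf X)$, so that the expert belongs to $\Pi(\mathbf B)$. The smallest such $\mathbf B$ asks only that the expert make good use of its own inputs and the context. The largest compares it with an agent who sees everything.

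A label on an edge into an action therefore describes an input that the expert *ignores*. An input that the expert *cannot perceive* is described by a label further upstream, as in Section 5.

**Definition 3.3 (Minimax imitation gap).** For a model $M$ and a policy $\pi$, let

$$\mathrm{Reg}(M)=\mathrm{val}_{\mathbf B}-\mathbb E[Y],\qquad \mathrm{Gap}(M,\pi)=\mathbb E[Y]-\mathbb E[Y\mid do(\pi)].$$

The *minimax gap* is

$$\Delta(\delta)=\inf_{\text{learners }\mathcal A}\ \ \sup_{M:\ \mathrm{Reg}(M)\le\delta}\ \mathrm{Gap}\big(M,\mathcal A(P^M(\mathbf O))\big),$$

where $M$ ranges over compatible models with context law $p$. The instance is *imitable under near-optimality* if $\Delta(\delta)\to0$ as $\delta\downarrow0$.

The next definition describes when behavior can be carried from one context to another.

**Definition 3.4 (Shared variables, donors).** A non-action $V\notin\mathbf C$ is *shared* by $c$ and $d$ if $c\sim_V d$ and, recursively, all non-action parents of $V$ in $\mathcal G_d$ are shared. Let $\mathbf{Sh}(c,d)$ be the set of shared variables.

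For $c,d\in\mathcal D$, we call $d$ an *$\mathbf S$-donor* for $c$ if $Y\in\mathbf{Sh}(c,d)$ and $\langle\mathcal G_d,\mathbf S\cap\mathbf{Sh}(c,d)\rangle$ has an admissible set. We write $N_{\mathbf S}(c)$ for the set of $\mathbf S$-donors for $c$.

**Lemma 3.5.** *Let $d\in N_{\mathbf S}(c)$. In every compatible model, the corresponding clone, computed in context $d$ and run in context $c$, gives $Y$ the law $P(Y\mid d)$.*

Hence, if $v(d)$ is the expert's mean reward in context $d$, then $\mathrm{val}_{\mathbf S}(c)\ge\max_{d\in N_{\mathbf S}(c)}v(d)$. The key fact is that the LDAG guarantees nothing more. A single model makes these bounds tight for all contexts and all sensor sets at once.

**Theorem 3.6.** *For every $v:\mathcal D\to[0,1]$ and $\varepsilon>0$, there is a compatible model with context law $p$ such that, for all $c\in\mathcal D$ and all sensor sets $\mathbf S$,*

$$\mathbb E[Y\mid c]\ge v(c)-\varepsilon,\qquad \mathrm{val}_{\mathbf S}(c)\le\max_{d\in N_{\mathbf S}(c)}v(d)+\varepsilon .$$

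This reduces an optimization over models of unbounded size to a finite problem. For $R\subseteq\mathcal D$, let $\Gamma_{\mathbf S}(R)$ be the set of contexts that have an $\mathbf S$-donor in $R$. Define

$$g(R)=p(R)-p(\Gamma_{\mathbf Z}(R)),\qquad r(R)=p(\Gamma_{\mathbf B}(R))-p(R),$$

$$h(\kappa)=\max_{R\subseteq\mathcal D}\ \{g(R)-\kappa\, r(R)\}.$$

Informally, $g(R)$ is the imitator's gap and $r(R)$ is the expert's regret when exactly the behaviors demonstrated in $R$ succeed. Since the expert is in $\Pi(\mathbf B)$, Lemma 3.2(b) gives $c\in N_{\mathbf B}(c)$ for every $c$. So $r(R)\ge0$.

The number $h(\kappa)$ is the unmet demand in the following transportation problem.

> **Algorithm 1: Imitation from donors, with parameter $\kappa\ge0$**
>
> 1. Compute $N_{\mathbf Z}(c)$ and $N_{\mathbf B}(c)$ for all $c\in\mathcal D$.
> 2. Find flows $\lambda(c,d)\ge0$ for $d\in N_{\mathbf Z}(c)$ and $\mu(c,d)\ge0$ for $d\in N_{\mathbf B}(c)$, of maximum total size, subject to
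> $$\sum_d\lambda(c,d)\le p(c),\qquad\sum_d\mu(c,d)\le\kappa\,p(c),\qquad\sum_c\big(\lambda(c,d)+\mu(c,d)\big)\le(1+\kappa)\,p(d).$$
> 3. Return the policy $\pi_\kappa$ that, in context $c$, runs the clone from $d$ with probability $\lambda(c,d)/p(c)$. With the remaining probability it acts arbitrarily.

Steps 1 and 2 take time polynomial in $|\mathcal D_{\mathbf C}|$ and the size of the input. The policy uses only $\lambda$, so it is computable from $P(\mathbf O)$. The flow $\mu$ records which alternatives were open to the expert.

**Theorem 3.7 (Main theorem).** *Let $\mathbf{Pa}(\mathbf C)\subseteq\mathbf C$. For every $\kappa\ge0$ and every compatible model $M$ with context law $p$,*

$$\mathrm{Gap}(M,\pi_\kappa)\le h(\kappa)+\kappa\,\mathrm{Reg}(M).\tag{1}$$

*Moreover, for every $\delta>0$,*

$$\Delta(\delta)=\min_{\kappa\ge0}\ \{h(\kappa)+\kappa\delta\}.\tag{2}$$

*The value (2) is unchanged if the learner is given the whole model $M$.*

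In particular, neither reward feedback nor interaction with the environment improves the worst case.

The case $\kappa=0$ makes no use of the expert's quality. A context that is a $\mathbf Z$-donor for some context is also one for itself, because it then has at least as many sensors. It follows that $h(0)=p\{c:c\notin N_{\mathbf Z}(c)\}$. The characterization of [9] corresponds to the statement $h(0)=0$ for a single action.

Call $R$ *closed* if $\Gamma_{\mathbf B}(R)=R$.

**Corollary 3.8.** *The following are equivalent.*

1. *The instance is imitable under near-optimality.*
2. *For some finite $\kappa\ge0$, some learner guarantees $\mathrm{Gap}\le\kappa\,\mathrm{Reg}$ in every compatible model with context law $p$.*
3. *Every closed set $R$ satisfies $p(\Gamma_{\mathbf Z}(R))\ge p(R)$.*

*If they hold, the least constant in condition 2 is $\kappa^*=\max\{g(R)/r(R):g(R)>0\}$. If they fail, then $\Delta(\delta)\ge\max_{R\text{ closed}}g(R)>0$ for all $\delta>0$.*

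*If $\mathbf Z\subseteq\mathbf B$, they are also equivalent to the following* **chain criterion**: *for every $c\in\mathcal D$ there are contexts $c=c_0,c_1,\dots,c_m$, with $m\ge0$, such that*

$$c_{j-1}\in N_{\mathbf B}(c_j)\quad(1\le j\le m),\qquad c_m\in N_{\mathbf Z}(c).$$

Along a chain, the expert in $c_j$ could have behaved as it does in $c_{j-1}$, so its actual behavior is almost as good. The imitator copies the last behavior in the chain.

The condition of [9] allows only $m=0$. In an ordinary DAG there is a single context, so longer chains add nothing and near-optimality does not help. With CSIs, chains can be long enough to encode space-bounded computation.

**Theorem 3.9.** *Given an LDAG and sensor sets $\mathbf Z\subseteq\mathbf B$, with all contexts having positive probability, deciding imitability under near-optimality is PSPACE-complete. Hardness holds with one action, binary parentless context variables and $\mathbf Z=\emptyset$.*

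## 4 Leveraging Near-Optimality with Confounded Contexts

We now drop the assumption $\mathbf{Pa}(\mathbf C)\subseteq\mathbf C$. A context may then be informative about latent variables, so the demonstrations in a donor context are a biased sample. We say that a model has *overlap* $\eta$ if

$$w_c:=\prod_{C_i\in\mathbf C}P(c_i\mid\mathbf{pa}(C_i))\ \ge\ \eta$$

for every context $c$ and all values of the remaining parents. Donors are defined as before, with $\mathcal D=\mathcal D_{\mathbf C}$. Their definition does not involve the edges into $\mathbf C$.

**Theorem 4.1.** *Let $0<\eta\le1/|\mathcal D_{\mathbf C}|$, and let $\mathbf B$ contain $\mathbf Z$ and $\mathbf{Pa}(\mathbf C)\setminus\mathbf C$.*

**(a)** *If the chain criterion holds, then some learner guarantees $\mathrm{Gap}\le\eta^{-(H+2)}\,\mathrm{Reg}$ in every compatible model with overlap $\eta$.*

**(b)** *If it fails, then for every $\varepsilon>0$ some compatible model with overlap $\eta$ has $\mathrm{Reg}\le\varepsilon$, while every policy in $\Pi(\mathbf Z)$ has $\mathrm{Gap}\ge1/|\mathcal D_{\mathbf C}|-\varepsilon$.*

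The benchmark that sees everything always meets the hypothesis. For that benchmark, the criterion is complete whatever the parents of the context variables are.

## 5 Examples

The quantities in Theorem 3.7 can be computed exactly, so we evaluate them without simulation.

**Pricing.** Take the example of Section 1, with $\mathbf Z=\emptyset$, $\mathbf B=\{U\}$ and $q=p(0)\in(0,1)$. Both contexts have $N_{\mathbf Z}=\{0\}$ and $N_{\mathbf B}=\{0,1\}$. The only set with positive $g$ is $R=\{1\}$, for which $g=1-q$ and $r=q$. Hence

$$\Delta(\delta)=(1-q)\min\{1,\ \delta/q\}.$$

**Driving.** In the driving example of [9], an observed covariate $W$ is a parent of the traffic $T$, the latent speed limit $S$, the action and the reward. The speed limit affects the action and the reward, but the driver ignores it when $T=1$. The action is the only child of $T$. The context $T=0$ has no $\pi$-backdoor set, and $T$ has a parent outside the context.

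With $\mathbf Z=\{W\}$ and $\mathbf B=\{W,S\}$, we have $0\in N_{\mathbf B}(1)$ and $1\in N_{\mathbf Z}(0)\cap N_{\mathbf Z}(1)$. The chain criterion holds, and the policy of Theorem 4.1(a) is $P(X\mid W,T=1)$.

**Compensation between contexts.** If the imitator has a sensor that the benchmark lacks, the frequencies of the contexts matter. Let $C_1$ indicate that a camera works and $C_2$ that the expert is attentive. Let $W$ be the camera image, $L$ the expert's reading of it, and $A$ a private cue. The edges $U\to Y$, $X\to Y$ and $L\to X$ carry no label. The labeled edges are as follows, and each label's variable is a parent of the edge's head.

| Edge | $U\to W$ | $W\to L$ | $U\to A$ | $A\to X$ |
|---|---|---|---|---|
| Absent when | $C_1=0$ | $C_2=0$ | $C_2=0$ | $C_1=1$ |

Take $\mathbf Z=\{W\}$ and $\mathbf B=\{A,L\}$, and let all four contexts $c_1c_2$ have positive probability.

| $d$ | $00$ | $10$ | $01$ | $11$ |
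|---|---|---|---|---|
| $\Gamma_{\mathbf Z}(\{d\})$ | all | all | $\emptyset$ | $\{10,11\}$ |
| $\Gamma_{\mathbf B}(\{d\})$ | all | all | $\{01,11\}$ | $\{11\}$ |

Thus $h(\kappa)=\max\{0,\ p(01)-p(10),\ p(01)-\kappa\,p(11)\}$. The instance is imitable under near-optimality exactly when $p(10)\ge p(01)$. The imitator may fall far behind in context $01$, but only in models where it can beat the expert by about as much in context $10$. No method that matches the expert context by context obtains this guarantee.

## 6 Conclusion

We determined how much the near-optimality of an expert is worth for causal imitation under CSIs. When the context variables have no outside parents, the minimax gap is given by a cut formula and is attained by cloning across contexts. The resulting criterion is necessary and sufficient, and it extends to confounded contexts under overlap.

Our results assume that the context is seen before the first action. The lower bounds use large domains and experts with arbitrarily small, rather than zero, regret. Contexts that are hidden or influenced by the actions are not covered, and we do not know the optimal constant in Theorem 4.1.

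## A Technical Proofs

In intermediate constructions, $Y$ may take values in any finite set. The *product* of several models on one graph runs them with independent noises, so that each variable is a tuple. Since $Y$ has no children, it can always be replaced by a function of itself.

### Proof of Lemma 3.2(a)

We use the c-component factorization of [22]. Fix a non-action $V\in\mathbf K$, and put $\mathbf A=\mathbf A(\mathbf K,V)$ and $\mathbf D=\mathbf{Dis}(\mathbf K,V)$. The set $\mathbf A$ is closed under visible ancestors. This remains true under the clone, whose actions read only earlier members of $\mathbf K$.

Consider the hidden vertices that reach $\mathbf A$ by a directed path with hidden interior. By the definition of $\mathbf D$, none of them reaches both $\mathbf D$ and $\mathbf A\setminus\mathbf D$ in this way. Summing them out writes the law of $\mathbf A$ as a product $Q\cdot Q'$. Here $Q$ involves the kernels of $\mathbf D$ and of the hidden vertices that reach it, and $Q'$ involves the remaining kernels.

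As $\mathbf D$ contains no action, $Q$ is the same under the expert and the clone. It is a function of $\mathbf D$ and its parents, all of which lie in $\mathbf K$. As $V$ is last in $\mathbf A$, the factor $Q'$ does not depend on $v$. So, in both regimes, the conditional law of $V$ given the earlier members of $\mathbf K$ is $Q/\sum_vQ$.

For an action in $\mathbf K$, the two conditional laws agree by the definition of the clone. By induction along $\prec$, the two laws of $\mathbf K$ coincide. ∎

### Proof of Lemma 3.2(b)

The proof combines parity chains, as in [12, 24], with one-time authentication [6].

Call a visible set $\mathbf K$ *matchable* if, in every model on $\mathcal G$, some policy in $\Pi(\mathbf S)$ gives $\mathbf K$ the same law as the expert. We first show that an admissible set exists if $\{Y\}$ is matchable. Let $\mathbf K\ni Y$ be a maximal matchable set, and let $V\in\mathbf K$ be a non-action.

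We will *extend* an arbitrary model $M$ by giving variables extra coordinates. The original coordinates always follow the kernels of $M$, applied to the original coordinates of the parents.

**Step 1: every parent $W$ of $V$ in the projection lies in $\mathbf K$.** Extend $M$ by copying $W$ along a path with hidden interior into an extra coordinate of $V$. Take a policy that matches $\mathbf K$ in the extension. It has seen or chosen $W$ before $V$ occurs, so the extra coordinate tells it nothing new. It is therefore a policy for $M$, where it matches $\mathbf K\cup\{W\}$. Since $M$ is arbitrary, maximality gives $W\in\mathbf K$.

**Step 2: bidirected paths.** Let $W_0\leftrightarrow\dots\leftrightarrow W_k=V$, with $k\ge1$, be a simple path in $\mathbf A(\mathbf K,V)$ whose interior vertices are sensors. We claim that $W_0$ is not an action, and that $W_0\in\mathbf K$.

By Step 1, each $W_i$ with $i<k$ has a directed path in $\mathcal G$, possibly of length zero, to a member of $\mathbf K$ that strictly precedes $V$. To *report* a coordinate of $W_i$ means to copy it along this path, in extra coordinates. We mark the final copy with a hat. Under the expert, all reports are true. A policy may alter the reports that pass through actions, but all reports are determined before $V$.

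*Suppose that $W_0$ is a sensor*, with original domain $\Omega$ and original value $w$. For each $i=1,\dots,k$, a hidden vertex witnessing $W_{i-1}\leftrightarrow W_i$ draws an independent uniform vector $u_i\in\mathbb F_2^{\Omega}$. It passes this vector through hidden vertices to both endpoints. Apart from reports, the visible vertices store only the following:

- $W_0$ stores the bit $\tau=u_1[w]$;
- $W_i$ stores $e_i=u_i+u_{i+1}$, for $0<i<k$;
- $V$ stores $u_k$.

Report $w$, $\tau$ and all the $e_i$. The event

$$\hat\tau=\Big(u_k+\sum_{0<i<k}\hat e_i\Big)[\hat w]\tag{3}$$

is determined by $\mathbf K$ and is certain under the expert. So it has probability one under any policy $\pi$ that matches $\mathbf K$ in the extension.

The vectors $u_1,e_1,\dots,e_{k-1}$ are independent and uniform, and $u_k=u_1+\sum_i e_i$. Under $\pi$, condition on the noise of $M$, the private randomness of $\pi$, and the $e_i$. This determines $w$. Condition also on $u_1[w]$. This determines all visible values before $V$, including the reports, while the other coordinates of $u_1$ remain uniform. If $\hat w\ne w$, then (3) fails with conditional probability $1/2$. Hence $\hat w=w$ almost surely, and $\pi$ matches the joint law of the original coordinates of $\mathbf K\cup\{W_0\}$.

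A policy for $M$ can simulate $\pi$. It draws the $u_i$ privately and computes each extra coordinate of a sensor when that sensor occurs. This requires only the $u_i$, the value $w$ once it has occurred, and the earlier outputs of $\pi$. Thus $\mathbf K\cup\{W_0\}$ is matchable, and $W_0\in\mathbf K$.

*Suppose instead that $W_0$ is an action.* Use the same construction with single bits $u_i$, with $\tau=u_1$, and with no $w$. Under any policy the kernel of $W_0$ is replaced, so $u_1$ is independent of all visible values before $V$. Then (3) fails with probability $1/2$, which contradicts the matchability of $\mathbf K$. This proves the claim.

If $\mathbf{Dis}(\mathbf K,V)$ contained an action, a shortest bidirected path in it from an action to $V$ would contradict Step 2. So it contains none. Step 2 then places it inside $\mathbf K$, and Step 1, applied to its members, does the same for its parents. Thus $\mathbf K$ is admissible.

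**Step 3: amplification.** Suppose that no admissible set exists. Then $\{Y\}$ is not matchable, so in some model the expert's law of $Y$ is not attained by any policy. The attainable laws form the convex hull of finitely many points. By strict separation, there is a function $f$ with

$$\mathbb E[f(Y)]>0>\max_\pi\mathbb E[f(Y)\mid do(\pi)].$$

After multiplying $f$ by a small positive constant, we also have $\beta:=\max_\pi\mathbb E[e^{f(Y)}\mid do(\pi)]<1$.

Split the sensors into the blocks $\mathbf s_1,\dots,\mathbf s_{H+1}$ separated by the actions. Maximizing over deterministic policies gives

$$\beta=\sum_{\mathbf s_1}\max_{x_1}\ \cdots\ \sum_{\mathbf s_H}\max_{x_H}\sum_{\mathbf s_{H+1},\,y}P(\mathbf s,y\mid do(\mathbf x))\,e^{f(y)}.$$

Take the product of $n$ copies of the model, and put $F=\sum_{j\le n}f(Y^j)$. In the corresponding expression for $\max_\pi\mathbb E[e^F\mid do(\pi)]$, the summand is a product of nonnegative functions of disjoint coordinates. Every sum and every maximum therefore factorizes, and the value is $\beta^n$.

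Let the new reward be $\mathbb 1\{F\ge0\}$. By Markov's inequality, every policy earns at most $\beta^n$. By the law of large numbers, the expert's mean reward tends to $1$. Take $n$ large. ∎

### Proof of Lemma 3.5

Given $\mathbf C=d$, the remaining variables form a model on $\mathcal G_d$. By Lemma 3.2(a), the clone run in context $d$ gives $Y$ the law $P(Y\mid d)$.

The clone reads only shared variables and actions. Each shared variable has the same kernel in $c$ and in $d$, and its parents are shared variables or actions. So, under the clone, the shared variables and the actions have the same joint law in both contexts. Finally, $Y$ is shared. ∎

### Proof of Theorem 3.6

We use one independent component for each sensor set that must be defeated, in the manner of secret sharing for general access structures [8]. Fix $\theta>0$.

**One model for each context.** Let $d\in\mathcal D$. Call a sensor set $\mathbf S'$ *insufficient for $d$* if $\langle\mathcal G_d,\mathbf S'\rangle$ has no admissible set. For each insufficient set, take the model of Lemma 3.2(b) with error $\theta$. Let $M_d$ be the product of these models, with reward $1$ if all component rewards are $1$, and $0$ otherwise. If there are no insufficient sets, let the reward be constantly $1$.

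In $M_d$, the expert earns at least $1-2^{|\mathbf V|}\theta$. A policy with an insufficient sensor set $\mathbf S'$ earns at most $\theta$. Indeed, by simulating all other components privately, it becomes a policy for the component built against $\mathbf S'$.

**Lifting to the LDAG.** Add a new symbol $\bot$ to the domain of each non-action variable of $M_d$. In context $c$, let $V$ follow its kernel from $M_d$ if $c\sim_V d$ and none of its parents in $\mathcal G_d$ equals $\bot$. Otherwise, let $V=\bot$ if $V$ is a non-action, and let $V$ take a fixed default value if it is an action.

These kernels are compatible by (F). By induction along $\prec$, in context $c$ and under any policy, a non-action differs from $\bot$ exactly when it lies in $\mathbf{Sh}(c,d)$. The shared variables follow the kernels of $M_d$.

**Combining the contexts.** Give $\mathbf C$ the law $p$. Outside $\mathbf C$, take the product of the lifted models over all $d\in\mathcal D$. Let $Y^d$ be the reward of component $d$, and set

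$$Y=\max\{v(d):Y^d=1\}.$$

This model is compatible by (F). In context $c$, component $c$ runs $M_c$, so $\mathbb E[Y\mid c]\ge v(c)-2^{|\mathbf V|}\theta$.

Now run any $\pi\in\Pi(\mathbf S)$ in context $c$, and let $d\notin N_{\mathbf S}(c)$. If $Y\notin\mathbf{Sh}(c,d)$, then $Y^d=\bot$. Otherwise, $\mathbf S'=\mathbf S\cap\mathbf{Sh}(c,d)$ is insufficient for $d$, and in component $d$ the sensors outside $\mathbf S'$ are constant. By simulating the other components, $\pi$ becomes a policy for $M_d$ with sensors $\mathbf S'$. It gives $Y^d$ the same law there, because the parents of shared variables are shared variables or actions.

In both cases, $Y^d=1$ has probability at most $\theta$. A union bound gives

$$\mathrm{val}_{\mathbf S}(c)\le\max_{d\in N_{\mathbf S}(c)}v(d)+|\mathcal D|\,\theta.$$

Take $\theta$ small enough. ∎

### Proof of Theorem 3.7

**Upper bound.** In Algorithm 1, a set $R$ has total demand $(1+\kappa)p(R)$. The total supply adjacent to it is $p(\Gamma_{\mathbf Z}(R))+\kappa\,p(\Gamma_{\mathbf B}(R))$. The difference is $g(R)-\kappa r(R)$. By the max-flow min-cut theorem, a maximum flow leaves a total demand of exactly $h(\kappa)$ unmet.

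Fix a model, and put $v(d)=\mathbb E[Y\mid d]\in[0,1]$. Lemma 3.5 and $Y\ge0$ give

$$\mathbb E[Y\mid do(\pi_\kappa)]\ge\sum_{c,d}\lambda(c,d)\,v(d),\qquad \kappa\,\mathrm{val}_{\mathbf B}=\sum_c\kappa\,p(c)\,\mathrm{val}_{\mathbf B}(c)\ge\sum_{c,d}\mu(c,d)\,v(d).$$

Adding these inequalities and using $v\le1$, we obtain

$$\mathbb E[Y\mid do(\pi_\kappa)]+\kappa\,\mathrm{val}_{\mathbf B}\ \ge\ (1+\kappa)\,\mathbb E[Y]-h(\kappa).$$

This is (1). It implies that $\Delta(\delta)$ is at most the right-hand side of (2).

**Lower bound.** Consider the linear program that maximizes $\sum_R\alpha_Rg(R)$ over probability vectors $(\alpha_R)_{R\subseteq\mathcal D}$ with $\sum_R\alpha_Rr(R)\le\delta$. It is feasible, since $r(\emptyset)=0$. Its dual is the right-hand side of (2). Both optima are therefore attained and have a common value $\Phi$.

Take an optimal $\alpha$ and $\gamma\in(0,1)$, and put $v(c)=\gamma\sum_{R\ni c}\alpha_R$. If $d\in R\cap N_{\mathbf S}(c)$, then $c\in\Gamma_{\mathbf S}(R)$. Hence, for every $\mathbf S$,

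$$\sum_cp(c)\max_{d\in N_{\mathbf S}(c)}v(d)\le\gamma\sum_R\alpha_R\,p(\Gamma_{\mathbf S}(R)).$$

Also $\sum_cp(c)v(c)=\gamma\sum_R\alpha_R\,p(R)$. So the model of Theorem 3.6 satisfies

$$\mathrm{Reg}\le\gamma\delta+2\varepsilon,\qquad\mathbb E[Y]-\mathrm{val}_{\mathbf Z}\ge\gamma\Phi-2\varepsilon .$$

Since $\delta>0$, the regret is at most $\delta$ for small $\varepsilon$. The second inequality bounds the gap of every policy in $\Pi(\mathbf Z)$, however it was chosen. Let $\varepsilon\downarrow0$ and then $\gamma\uparrow1$. ∎

### Proof of Corollary 3.8

A set $R$ is closed exactly when $r(R)=0$, and otherwise $r(R)>0$.

If condition 3 holds, then $\kappa^*$ is finite and $h(\kappa^*)=0$. So (1) gives condition 2, which implies condition 1. If condition 3 fails at a closed set $R$, then $h(\kappa)\ge g(R)>0$ for all $\kappa$. By (2), $\Delta(\delta)\ge g(R)$ for all $\delta>0$, and condition 1 fails.

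For any $R$, Theorem 3.6 with $v=\mathbb 1_R$ gives a model with

$$\mathrm{Reg}\le r(R)+2\varepsilon,\qquad \mathrm{Gap}\ge g(R)-2\varepsilon\quad\text{for every policy in }\Pi(\mathbf Z).\tag{4}$$

Every constant $\kappa$ in condition 2 thus satisfies $g(R)\le\kappa\,r(R)$. So $\kappa^*$ is the least one.

Finally, let $\mathbf Z\subseteq\mathbf B$, so that $N_{\mathbf Z}(c)\subseteq N_{\mathbf B}(c)$. A closed set $R$ then has $\Gamma_{\mathbf Z}(R)\subseteq R$, and condition 3 says that $R\subseteq\Gamma_{\mathbf Z}(R)$ for all closed $R$. Let $R_c$ be the set of endpoints of sequences $c=c_0,\dots,c_m$ with $c_{j-1}\in N_{\mathbf B}(c_j)$. It is the smallest closed set containing $c$. Condition 3 is therefore equivalent to $c\in\Gamma_{\mathbf Z}(R_c)$ for all $c$, which is the chain criterion. ∎

### Proof of Theorem 3.9

**Membership.** The relation $\sim_V$ is reachability in a graph whose vertices have short descriptions and whose edges can be tested in polynomial time. By Savitch's theorem, it is decidable in polynomial space. Hence $\mathcal G_d$, $\mathbf{Sh}(c,d)$ and, by Appendix B, the donor relations are computable in polynomial space. The chain criterion requires one more reachability test for each context.

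**Hardness.** Gopalan et al. [7] proved that the following problem is PSPACE-complete: given a 3-CNF formula $\varphi$ on $n\ge1$ variables, are any two solutions joined by a sequence of solutions that changes one bit at a time?

Let the contexts be the triples $(a,b,s)$ of $n$-bit strings. Call a context *final* if $a=b$, or if $a$ or $b$ violates $\varphi$. In a final context, no coordinate is *locked*. In any other context:

- all coordinates of $b$ are locked, and those of $s$ are not;
- $a_i$ is locked unless $s$ is the $i$-th unit vector and $a\oplus s$ satisfies $\varphi$.

For each coordinate $j$ of $(a,b)$, being locked is expressed by a polynomial-size formula $\psi_j$ with negations only on variables.

The LDAG has the edges $U\to Y$, $X\to Y$ and $L\to X$. For each $j$, it has a vertex $A_j$ whose parents are $U$ and the $j$-th context variable, with no labels. Connect $A_j$ to $L$ by a series–parallel network for $\psi_j$, using series composition for conjunctions and parallel composition for disjunctions. A literal is represented by a path of two edges. Its middle vertex has the literal's variable as an extra parent, and its first edge is labeled with the value that falsifies the literal.

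Then $A_j$ is an ancestor of $X$ in $\mathcal G_d$ exactly when $j$ is locked in $d$. Let $\mathbf Z=\emptyset$, and let $\mathbf B$ consist of $L$ and all the $A_j$. The variables $U$ and $Y$ are always shared. The variable $A_j$ is shared by $c$ and $d$ exactly when they agree at $j$.

We claim that $d\in N_{\mathbf B}(c)$ if and only if $c$ agrees with $d$ at every coordinate locked in $d$. If they agree, every directed path from $U$ to $L$ in $\mathcal G_d$ passes through a shared sensor $A_j$. Then $X$, $Y$ and the locked $A_j$ form an admissible set. If they disagree at a locked coordinate $j$, then $A_j$ and every vertex on a path from it to $L$ are unshared. The projection then contains both $X\to Y$ and $X\leftrightarrow Y$, so no set is admissible.

The same argument with no sensors shows that $d\in N_{\mathbf Z}(c)$ exactly when $d$ is final.

From a non-final context, one step of a chain keeps $b$, changes $s$ freely, and may flip the bit of $a$ selected by the old $s$ if the result is a solution. So a final context is reachable exactly when $a$ is connected to $b$. The chain criterion holds if and only if the solutions of $\varphi$ are connected. ∎

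### Proof of Theorem 4.1

**(b)** Let the context variables be uniform and independent of their parents. These kernels satisfy all labels and have overlap $1/|\mathcal D_{\mathbf C}|\ge\eta$. Deleting the edges into $\mathbf C$ does not change the donors, so Section 3 applies. As the chain criterion fails, some closed set $R$ has $g(R)>0$, and thus $g(R)\ge1/|\mathcal D_{\mathbf C}|$. Apply (4) with $\varepsilon/2$ in place of $\varepsilon$.

**(a)** For each $c$, fix a chain $c=c_0,\dots,c_m=d$ of distinct contexts, and an admissible set witnessing $d\in N_{\mathbf Z}(c)$. In context $c$, the learner's policy $\pi$ runs the clone on this set computed from $P(\cdot\mid\mathbf C=d)$.

Let $P_c^\sigma$ be the law of $\mathbf V\setminus\mathbf C$ under $do(\mathbf C=c)$ and a policy $\sigma$. We omit $\sigma$ for the expert. The joint law of all variables under $\sigma$ is $w_cP_c^\sigma$. Here $\eta\le w_c\le1$, and $w_c$ depends only on members of $\mathbf B$ that precede $X_1$.

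*Regret is the mean of a nonnegative function.* Under $do(c)$, consider the histories of $\mathbf B$ and $\mathbf X$. Given such a history, the law of the next observations, or of $Y$ at the end, is the same for all policies in $\Pi(\mathbf B)$. Let $Q_t(\xi,x)$ be the optimal conditional mean reward after playing $X_t=x$ at history $\xi$. For a trajectory with histories $\xi_1,\dots,\xi_H$, put

$$G_c=\sum_{t=1}^H\Big(\max_xQ_t(\xi_t,x)-Q_t(\xi_t,X_t)\Big)\ge0 .$$

Telescoping, as in [10], gives

$$\mathbb E^\sigma_c[G_c\mid\xi_1]=\max_xQ_1(\xi_1,x)-\mathbb E_c^\sigma[Y\mid\xi_1]\qquad\text{for all }\sigma\in\Pi(\mathbf B).$$

The law of $\xi_1$ does not depend on $\sigma$, and $w_c$ is a function of $\xi_1$. Writing $v^*(c)$ for the optimal value under $do(c)$, we obtain

$$\mathbb E_c^\sigma[G_c]=v^*(c)-\mathbb E^\sigma_c[Y],\qquad \mathrm{val}_{\mathbf B}-\mathbb E[Y\mid do(\sigma)]=\sum_c\mathbb E_c^\sigma[w_cG_c].\tag{5}$$

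For the expert, put $v(c)=\mathbb E_c[Y]$ and $\rho_c=v^*(c)-v(c)\ge0$. By (5), $\sum_c\rho_c\le\mathrm{Reg}/\eta$.

*The clone from unbiased data.* The proof of Lemma 3.5 applies unchanged to the laws $P_c$. Along the chain, it gives

$$v^*(c_j)\ge v(c_{j-1})=v^*(c_{j-1})-\rho_{c_{j-1}}.$$

Hence $v(d)\ge v^*(c)-\sum_{j=0}^m\rho_{c_j}\ge v^*(c)-\mathrm{Reg}/\eta$.

Let $\bar\pi$ be the clone on the same admissible set, computed from $P_d$. It lies in $\Pi(\mathbf Z)\subseteq\Pi(\mathbf B)$ and earns $v(d)$ under $do(c)$. By (5), $\mathbb E^{\bar\pi}_c[G_c]\le\mathrm{Reg}/\eta$.

*The clone from the demonstrations.* The law $P(\cdot\mid\mathbf C=d)$ is proportional to $w_dP_d$. It has the same null events as $P_d$, and each of its conditional probabilities is at most $1/\eta$ times the corresponding one under $P_d$. There are $H$ actions, so $P_c^\pi\le\eta^{-H}P_c^{\bar\pi}$ pointwise. Since $G_c\ge0$, we get $\mathbb E_c^\pi[G_c]\le\eta^{-(H+1)}\mathrm{Reg}$.

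Finally, (5), together with $w_c\le1$ and $|\mathcal D_{\mathbf C}|\le1/\eta$, gives

$$\mathrm{Gap}\le\mathrm{val}_{\mathbf B}-\mathbb E[Y\mid do(\pi)]\le\sum_c\mathbb E_c^\pi[G_c]\le\eta^{-(H+2)}\,\mathrm{Reg}.\qquad∎$$

## B Algorithm for Finding an Admissible Set

> **Algorithm 2: Find an admissible set for $\langle\mathcal G,\mathbf S\rangle$**
>
> 1. Compute the projection, and set $\mathbf K\leftarrow\{Y\}$.
> 2. If $\mathbf{Dis}(\mathbf K,V)$ contains an action for some non-action $V\in\mathbf K$, return FAIL.
> 3. For every non-action $V\in\mathbf K$ simultaneously, add $\mathbf{Dis}(\mathbf K,V)$ and its parents to $\mathbf K$.
> 4. If $\mathbf K$ grew, go to step 2. Otherwise, return $\mathbf K$.

There are at most $|\mathbf V|$ rounds, and a returned set is admissible by definition. The sets $\mathbf{Dis}(\mathbf K,V)$ grow with $\mathbf K$. By induction, the current $\mathbf K$ is therefore contained in every admissible set. If step 2 returns FAIL, the same action lies in $\mathbf{Dis}(\mathbf K',V)$ for every $\mathbf K'\supseteq\mathbf K$, so no admissible set exists.
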